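# Limits of penalty tuning as a substitute for multiple testing in variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** For orthonormal predictors, a penalized regression reproduces a multiple testing procedure once its tuning parameter is chosen suitably. This study determines how far that connection extends to correlated predictors. We consider the full-rank Gaussian linear model with $p$ predictors and known variance. The response may choose, by any rule, among $2^m$ arbitrary penalties, and the false discovery rate must be at most $\alpha\leqslant 0.1$ for every coefficient vector. We ask how many standard errors a coefficient needs in order to be selected with probability one half, whatever the other coefficients are. In the worst case over Gram matrices with condition number at most $\kappa$, the answer is of order $\sqrt{\log p}+(p/m)^{\Theta(\log\kappa/\alpha)}$, provided that $\kappa$ and $p/m$ are large enough. Bonferroni testing needs only the first term, so a penalty can match it only by taking $p^{1-o(1)}$ bits from the response. For independent Gaussian predictors with $n\geqslant 2p$ and $m\leqslant p/\log p$, we prove the lower bound $p/\sqrt{nm}$ up to logarithmic factors. When $n\geqslant p\log p$, we attain $\sqrt{\log p}+p/\sqrt{nm}$ up to a logarithmic factor.

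**Keywords** variable selection, multiple testing, penalized least squares, false discovery rate, lower bound

**MSC(2020)** 62J07, 62J15, 62C20

## 1 Introduction

Consider the Gaussian linear regression model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $X$ is an $n\times p$ matrix of rank $p$. One way to select variables is to minimize
$$\|Y-Xb\|^2+J(b)\tag{1.2}$$
for a penalty $J$ and to report the support of the minimizer, as the LASSO [17] does. Another is to test the hypotheses $\beta_j=0$ while controlling the false discovery rate (FDR), as the Benjamini-Hochberg (BH) procedure [3] does.

Zhang et al. [18] connected the two approaches. They replaced the loss in (1.2) by the squared distance to the least squares estimator. A weighted $l_1$ penalty then thresholds the $t$-statistics, and its tuning parameter can be taken from the BH procedure. They proved asymptotic FDR control for fixed $p$ and a diagonal limiting Gram matrix, in which case their estimator is equivalent to the adaptive LASSO [20]. For other designs, the change of loss can increase the asymptotic variance. They left general dependence and larger $p$ for future work. It is therefore natural to ask whether, for correlated predictors, one can keep the loss in (1.2) and obtain the guarantees of multiple testing from a good penalty and a good tuning rule.

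Several positive results are known. Abramovich et al. [1] related FDR thresholding to a penalty on the model size. Bogdan et al. [4] proved that the sorted $l_1$ penalty (SLOPE) controls the FDR for orthogonal designs. Kos and Bogdan [12] obtained asymptotic control for Gaussian designs with sparse and strong signals.

The closest negative results are those of Su et al. [16] and Bu et al. [6], who bounded the trade-off between true and false discoveries for the LASSO and SLOPE under Gaussian designs. For wider classes of penalties, lower bounds on prediction or estimation error were given by Zhang et al. [19] for local minima with separable penalties, by Celentano and Montanari [8] for convex penalties, and by Bellec [2] for seminorms with data-driven tuning. In contrast, this study treats selection under FDR control. It assumes neither convexity, separability nor symmetry, and it lets the response choose freely among $2^m$ penalties.

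We measure a procedure by its resolution: the number of standard errors above which a coefficient is always selected with probability at least one half. We require FDR control at a level $\alpha\leqslant0.1$ for all $\beta\in\mathbb R^p$, with $\sigma$ known. The findings are as follows:

- Over designs with condition number at most $\kappa$, the optimal worst-case resolution is of order $\sqrt{\log p}+(p/m)^{\Theta(\log\kappa/\alpha)}$. This holds when $\kappa$ exceeds an absolute constant and $p/m$ exceeds a constant depending on $\alpha$ (Theorem 3.1).
- For independent Gaussian predictors with $n\geqslant2p$ and $m\leqslant p/\log p$, the optimal resolution is at least $p/(\sqrt{nm}\log^6p)$ with high probability. When $n\geqslant p\log p$, it is at most of order $\sqrt{\log p}+p\log p/\sqrt{nm}$ (Theorem 2.2).

Section 2 formulates the problem, proposes a procedure for arbitrary designs, and treats Gaussian designs. Section 3 settles the worst case, and Section 4 concludes.

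## 2 Tuned penalties for variable selection in linear models

### 2.1 Motivation

Set $\sigma=1$, and write
$$G=X^{\mathrm T}X,\qquad W=X^{\mathrm T}Y,\qquad \tilde\beta=G^{-1}W,\qquad \mathrm{se}_j=\sqrt{(G^{-1})_{jj}},\qquad \|b\|_G^2=b^{\mathrm T}Gb.$$
The condition number of a design means that of $G$. The letters $c$ and $C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

For a set $S$ of predictors, let $V(S)=\#\{j\in S:\beta_j=0\}$ and $\mathrm{FDP}(S)=V(S)/(|S|\vee1)$. A selector $\hat{\mathcal A}$ has *level* $\alpha$ if $\mathrm E_\beta\,\mathrm{FDP}(\hat{\mathcal A})\leqslant\alpha$ for all $\beta\in\mathbb R^p$. Its *resolution* is
$$\inf\{\mu:\ \mathrm P_\beta(j\in\hat{\mathcal A})\geqslant1/2\ \text{ for all }\beta,j\text{ with }|\beta_j|\geqslant\mu\,\mathrm{se}_j\}.$$
The BH procedure can exceed its nominal level for correlated two-sided tests [10], so we use a Bonferroni threshold as the benchmark. Selecting $j$ when $|\tilde\beta_j|/\mathrm{se}_j>\sqrt{2\log(p/\alpha)}$ gives level $\alpha$ and resolution at most $\sqrt{2\log(p/\alpha)}$ for every design.

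A *penalty* is any function $J:\mathbb R^p\to(-\infty,\infty]$ for which the minimum of (1.2) is finite and attained for all $Y$. It may depend on $X$ and $\alpha$, but not on $Y$. Its *penalized selector* is the support of the minimizer, with ties broken by a fixed ordering of supports. This is a function $S(W)$, which we assume to be Borel measurable.

An *$m$-bit tuned selector* consists of a list of at most $2^m$ penalized selectors and an arbitrary rule that uses $Y$ to pick one of them. Let $\mu_m(X)$ be the infimum of the resolutions of $m$-bit tuned selectors of level $\alpha$.

**Remark 2.1.** The definition covers tuning parameters chosen from finite grids, whether by cross-validation, an information criterion or multiple testing. For orthonormal columns, the LASSO tuned over the $p$ critical values of the BH procedure reproduces that procedure, so $m=\lceil\log_2p\rceil$ suffices there. With $m=p$, every selector can be reproduced, because a penalty can prescribe the support. Some limit on the information carried by the tuning is thus needed for a lower bound.

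**Lemma 2.1.** *Every penalized selector is stable, in the following sense: if $w$ and $w'$ agree on $S(w)\cup S(w')$, then $S(w)=S(w')$.*

*Proof.* Up to a constant, (1.2) equals $F_w(b)=-2w^{\mathrm T}b+\|b\|_G^2+J(b)$ with $w=W$. Let $b$ and $b'$ be minimizers with supports $S(w)$ and $S(w')$. Then
$$F_w(b)\leqslant F_w(b')=F_{w'}(b')\leqslant F_{w'}(b)=F_w(b).$$
Both vectors therefore minimize both functions, and the tie-breaking rule gives $S(w)=S(w')$. □

Fix a set $A$ of predictors. By stability, all $w$ with a given subvector $w_A$ and with $S(w)\subseteq A$ yield the same set. Denote this set by $S_A(w_A)$, and let it be empty if there is no such $w$. The map $S_A$ is universally measurable, and
$$S(w)\subseteq A\quad\Longrightarrow\quad S(w)=S_A(w_A).\tag{2.1}$$

**Remark 2.2.** Our lower bounds use only (2.1), so they hold for any list of stable selectors. Stability is an analogue of the non-clashing and stable compression conditions of learning theory [5, 11].

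### 2.2 A tuned selection procedure

Rescale $X$ so that the eigenvalues of $G$ lie in $[1,\kappa]$, where $\kappa>1$. Given $1\leqslant m\leqslant p$, let $k$ be the largest integer with $2\sum_{i\leqslant k}\binom pi\leqslant2^m$. Put
$$\varrho=\frac p{k+1},\qquad t=\sqrt{2\log(4p/\alpha)},\qquad \theta=\frac{2(\kappa-1)^2}\kappa,\qquad q=\frac{6\log(1+\theta)}\alpha,$$
and $\lambda=4\kappa\{\log(8\varrho/\alpha)+3/\alpha\}$. For $0\leqslant s\leqslant p$, define the decreasing functions
$$h(s)=\Big(\frac{p+k+1}{s+k+1}\Big)^q,\qquad g(s)=\lambda(p-s)+\lambda p\{h(s)-1\}.$$
The procedure has the following steps:

- Compute $\mathcal B=\{j:|\tilde\beta_j|>t\,\mathrm{se}_j\}$, and return $\mathcal B$ if $|\mathcal B|\leqslant k$;
- Otherwise, let $\hat b$ minimize (1.2) with $J(b)=g(0)-g(\|b\|_0)$, and let $S$ be its support;
- Let $F$ contain the $k$ indices of $\mathcal B\setminus S$ with the largest $|\tilde\beta_j|$, or all of them if there are fewer, and return $S\cup F$.

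**Theorem 2.1.** *For $0<\alpha<1$, this procedure agrees almost surely with an $m$-bit tuned selector of level $\alpha$, and*
$$\mu_m(X)\leqslant2t+\sqrt{\lambda\{2+(2q+\theta)\varrho(2\varrho)^q\}}.\tag{2.2}$$
*Moreover, $\varrho\leqslant\min\{9(p/m)^2,\ (p/m)\log_2(2ep)\}$.*

*Proof.* For each set $F$ with $|F|\leqslant k$, put two penalties on the list. The first is zero on vectors supported in $F$ and infinite elsewhere. It selects $F$ almost surely. The second is
$$J(b-\mathbf 1_F)+\|b-\mathbf 1_F\|_G^2-\|b\|_G^2.$$
Its minimizer is $\hat b+\mathbf 1_F$, which has support $S\cup F$ almost surely. The list has at most $2^m$ members.

The maximality of $k$ gives $2^m<2(e\varrho)^{k+1}$, and hence $\varrho\leqslant(p/m)\log_2(2e\varrho)$. Both bounds on $\varrho$ follow, because $1\leqslant\varrho\leqslant p$ and $\log_2(2e\varrho)\leqslant3\sqrt\varrho$.

Next, let $\tau^2=2\log(8\varrho/\alpha)$, and consider the event
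$$\max_j\frac{|\tilde\beta_j-\beta_j|}{\mathrm{se}_j}\leqslant t,\qquad \sum_j\{(\tilde\beta_j-\beta_j)^2-\tau^2\}_+\leqslant k+1.$$
The sum has mean at most $2pe^{-\tau^2/2}=\alpha(k+1)/4$, so the event has probability at least $1-\alpha/2$. We work on this event, where $\mathcal B$ contains no null predictor.

Let $s=|S|$ and $u=\tilde\beta-\hat b$. Since $\hat b$ is the least squares fit on $S$, we have $(Gu)_S=0$. Comparison of $\hat b$ with $\tilde\beta$ gives $\|u\|^2\leqslant\|u\|_G^2\leqslant g(s)\leqslant\lambda ph(s)$. The decomposition $u=Gu/\kappa+(I_p-G/\kappa)u$ then shows that, for every index set $I$,
$$\|u_I\|\leqslant\|(Gu)_I\|/\kappa+(1-1/\kappa)\sqrt{\lambda ph(s)}.\tag{2.3}$$

To verify the level, let $N$ be the set of nulls in $S$, with $v=|N|$. Suppose that $v>\alpha(s+k+1)/6$. Then $\|\tilde\beta_N\|^2\leqslant\tau^2v+k+1\leqslant\lambda v/(2\kappa)$. Setting the coordinates in $N$ to zero increases the loss by at most $\kappa\|\hat b_N\|^2$. By optimality and (2.3),
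$$g(s-v)-g(s)\leqslant2\kappa\|\tilde\beta_N\|^2+2\kappa\|u_N\|^2\leqslant\lambda v+\theta\lambda ph(s).$$
Thus $h(s-v)/h(s)\leqslant1+\theta$. However,
$$h(s-v)/h(s)=\{1-v/(s+k+1)\}^{-q}>e^{q\alpha/6}=1+\theta,$$
which is a contradiction. Hence $v\leqslant\alpha(s+k+1)/6$. When $S\cup F$ is returned, its size is at least $s\vee k$, so its FDP is at most $\alpha/2$. Adding the probability of the exceptional event gives level $\alpha$.

Finally, suppose that some $j\in\mathcal B$ is not returned. Then $I=F\cup\{j\}$ has $k+1$ elements, is disjoint from $S$, and satisfies $(k+1)\tilde\beta_j^2\leqslant\|u_I\|^2$. Adding $(Gu)_I/\kappa$ to $\hat b$ on $I$ decreases the loss by at least $\|(Gu)_I\|^2/\kappa$. Since $h(s+k+1)\geqslant2^{-q}h(s)$, optimality gives
$$\|(Gu)_I\|^2/\kappa\leqslant g(s)-g(s+k+1)\leqslant\lambda(k+1)+q\lambda ph(s).$$
By (2.3), $\mathrm{se}_j^2\geqslant1/\kappa$ and $h(s)\leqslant(2\varrho)^q$, we obtain
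$$\tilde\beta_j^2/\mathrm{se}_j^2\leqslant\lambda\{2+(2q+\theta)\varrho(2\varrho)^q\}.$$
An index outside $\mathcal B$ has $|\beta_j|\leqslant2t\,\mathrm{se}_j$. These two bounds prove (2.2). □

### 2.3 Theoretical properties under Gaussian designs

We use the following result [9]. If $a\geqslant b$, then the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.

**Theorem 2.2.** *Fix $0<\alpha\leqslant0.1$. Let $X$ have independent $N(0,1/n)$ entries, and let $p\to\infty$ with $n\geqslant2p$ and $1\leqslant m\leqslant p/\log p$. With probability tending to one,*
$$\mu_m(X)\geqslant\frac p{\sqrt{nm}\,\log^6p}.$$
*If also $n\geqslant p\log p$, then with probability tending to one,*
$$\mu_m(X)\leqslant C_\alpha\Big(\sqrt{\log p}+\frac{p\log p}{\sqrt{nm}}\Big).$$

*Proof.* With probability tending to one, the eigenvalues of $G$ lie in $[c,C]$ and the condition number is at most $\kappa=1+C\sqrt{p/n}$. In Theorem 2.1 we then have $\theta+q\leqslant C_\alpha p/n$, $\lambda\leqslant C_\alpha\log p$ and $\varrho\leqslant C(p/m)\log p$. If $n\geqslant p\log p$, then $(2\varrho)^q\leqslant C_\alpha$, and the upper bound follows.

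For the lower bound, let $\mu$ denote its stated value. All $o(1)$ terms below are uniform over selectors.

*Step 1: hiding large coefficients behind small ones.* Let $T=\{1,\dots,\lfloor p/4\rfloor\}$ and $K=100m$. For a $K$-subset $I$ of $T$, set $\beta^I_T=C_0\mu\mathbf 1_I$, where the constant $C_0$ bounds all standard errors with probability tending to one. Let $\beta^I_{T^c}$ be the solution of minimum norm to $(G\beta^I)_T=0$.

If the columns of $Q$ form an orthonormal basis for the span of $X_T$, this equation reads
$$Q^{\mathrm T}X_{T^c}\beta^I_{T^c}=-Q^{\mathrm T}X_T\beta^I_T.$$
The matrix on the left has independent $N(0,1/n)$ entries. Its smallest singular value is at least $\frac13\sqrt{p/n}$ with probability tending to one. Hence $\beta^I_{T^c}$ and $(G\beta^I)_{T^c}$ both have norm at most $C\mu\sqrt{Kn/p}$.

Replacing $X_{T^c}$ by $X_{T^c}O$, with $O$ orthogonal, multiplies both vectors by $O^{\mathrm T}$. Each therefore has a uniformly distributed direction. Its largest coordinate is at most $C\sqrt{(\log p)/p}$ times its norm with probability tending to one, which gives
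$$\|\beta^I_{T^c}\|_\infty\vee\|G\beta^I\|_\infty\leqslant\omega:=C\log^{-11/2}p.\tag{2.4}$$
Call $I$ *good* if (2.4) holds. By Markov's inequality, with probability tending to one, $X$ is such that a fraction $1-o(1)$ of the sets $I$ are good. Fix such an $X$, with the eigenvalues of $G$ in $[c,C]$.

Draw $I$ uniformly and set $\beta=\beta^I+Z$, where $Z$ is independent of $I$ and $Z_T=0$. The other coordinates of $Z$ are independent with law $0.9\,\delta_0+0.1\,\mathrm{Unif}[-\tau,\tau]$, where $\tau=1/\log p$.

*Step 2: few predictors outside $I$ can be selected.* We claim that, for good $I$, every selector of level $\alpha$ satisfies
$$\mathrm E\Big[\frac{|\hat{\mathcal A}\setminus I|}{|\hat{\mathcal A}|\vee1}\,\Big|\,I\Big]\leqslant\frac\alpha{0.9}+o(1).\tag{2.5}$$
We use moment matching, as in [7, 13]. Let $D=\lceil\log p\rceil$, and let $P_i$ be the Legendre polynomials. For $|b|\leqslant\omega$, define
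$$f_b(x)=1+9\sum_{i=1}^D(2i+1)\{P_i(0)-P_i(-b/\tau)\}P_i(x).$$
On $[-1,1]$ we have $|P_i|\leqslant1$ and $|P_i'|\leqslant i^2$, so $|f_b-1|\leqslant27D^4\omega/\tau\to0$. Thus $f_b/2$ is a density on $[-1,1]$.

Let $\nu_b$ put mass $0.9$ at zero and mass $0.1$ on the law of $b+\tau U$, where $U$ has density $f_b/2$. For a polynomial $\psi$ of degree at most $D$, orthogonality gives
$$\tfrac12\int_{-1}^1\psi f_b=\tfrac12\int_{-1}^1\psi+9\{\psi(0)-\psi(-b/\tau)\}.$$
Hence $\nu_b$ has the same first $D$ moments as $b+Z_j$ for $j\in T^c$. Both laws are supported in $[-2\tau,2\tau]$.

Define a second prior by keeping $\beta^I_T$ and drawing each $\beta_j$, $j\in T^c$, independently from $\nu_{\beta^I_j}$. Since $G^{-1}\succeq s^2I_p$ for a constant $s>0$, the data can be generated by randomization from $\beta+s\xi$, where $\xi\sim N(0,I_p)$. It suffices to consider this more informative observation.

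If two laws on $[-x,x]$, with $x\leqslant1$, share $D$ moments, then the Hermite expansion bounds the total variation distance between their standard Gaussian convolutions by
$$\Big(\sum_{i>D}x^{2i}/i!\Big)^{1/2}\leqslant2x^{D+1}.$$
The two priors therefore give data distributions at distance at most $2p(2\tau/s)^{D+1}=o(1)$.

Under the second prior, all observations in $T^c$ are at most $C\sqrt{\log p}$ in absolute value with probability $1-o(1)$. On that event, each coordinate likelihood varies by a factor $1+o(1)$ over $[-2\tau,2\tau]$. Every predictor outside $I$ then has posterior null probability at least $0.9-o(1)$. The level constraint gives (2.5) under the second prior, and hence under the first.

*Step 3: a stable selector cannot find $I$ with few other predictors.* This step is a compression argument in the style of [14]. Let $S$ be stable. For $l\geqslant K/10$, let $E_l$ be the event that $I$ is good, $|S\cap I|=l$ and $|S\setminus I|\leqslant l/2$. On $E_l$, (2.1) gives $S=S_A(W_A)$ for some $A=T\cup R$ with $|R|\leqslant l/2$. There are at most $(20ep/K)^{l/2}$ choices of $R$.

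Fix $R$. Let $\mathrm P^0$ be the joint law of $(I,Z,W_A)$ when $(G\beta^I)_A$ is removed from the mean of $W_A$. Under $\mathrm P^0$, the set $S_A(W_A)$ is independent of $I$. The probability that it has at most $2l$ elements, at least $l$ of which lie in $I$, is at most $\binom{2l}l(K/|T|)^l\leqslant(4K/|T|)^l$.

For good $I$, the removed mean vanishes on $T$ and has squared Mahalanobis norm $\Delta^2\leqslant Cl\omega^2$. The conditional fourth moment of the likelihood ratio is $e^{6\Delta^2}\leqslant e^{4l}$. Hölder's inequality and a union bound give
$$\mathrm P(E_l)\leqslant(20ep/K)^{l/2}(4K/|T|)^{3l/4}e^l\leqslant\{C(K/p)^{1/4}\}^l.$$
Because $K/p\to0$, the sum over $l\geqslant10m$ and over a list of $2^m$ selectors tends to zero.

Thus, with probability $1-o(1)$, a tuned selector satisfies either $|\hat{\mathcal A}\cap I|<K/10$ or $|\hat{\mathcal A}\setminus I|>|\hat{\mathcal A}|/3$. By (2.5), the second event has probability at most $1/3+o(1)$. Therefore
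$$\mathrm E|\hat{\mathcal A}\cap I|/K\leqslant1/10+1/3+o(1)<1/2.$$
It follows that $\mathrm P_\beta(j\in\hat{\mathcal A})<1/2$ for some $\beta$ and $j$ with $\beta_j\geqslant\mu\,\mathrm{se}_j$. □

**Remark 2.3.** The simulations in [18] include independent Gaussian predictors with $n=3p$. At this ratio, any penalty tuned over a grid of polynomial size has resolution at least $p^{1/2-o(1)}$ if it has level $\alpha\leqslant0.1$. The benchmark has resolution $O(\sqrt{\log p})$.

## 3 Tuned penalties under arbitrary well-conditioned designs

Let $\mu_m(p,\kappa)$ be the supremum of $\mu_m(X)$ over designs with $p$ columns and condition number at most $\kappa$.

**Theorem 3.1.** *There are absolute constants $c$, $C$ and $\kappa_0$ with the following property. If $0<\alpha\leqslant0.1$, $\kappa\geqslant\kappa_0$, $m\geqslant1$ and $p/m\geqslant C_\alpha$, then*
$$\max\Big\{\tfrac12\sqrt{\log p},\ \Big(\frac pm\Big)^{c\log\kappa/\alpha}\Big\}\leqslant\mu_m(p,\kappa)\leqslant C\sqrt{\log p}+\Big(\frac pm\Big)^{C\log\kappa/\alpha}.$$

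The lower bound uses pairs of predictors arranged in layers, with one null predictor in each pair. To identify that predictor, a stable selector must select from the next layer, where the same difficulty recurs. The coefficients grow geometrically towards the top layer, while the condition number stays bounded.

### 3.1 A layered design

Put $r=801$. Consider a directed graph with layers $1,\dots,D+1$, the first of which has $d$ nodes. Edges lead from a node to its children in the next layer, and every node has at most $r$ parents. Each node in layers $1,\dots,D$ is one of two kinds:

- a *hub* has $r$ children and is their only parent;
- a *link* has one child.

Give each node $v$ a random sign $\zeta_v$. The signs of the children of a hub are uniform over the sign vectors with sum $\pm1$. Every other sign is uniform, and all these choices are independent. For $v$ in layers $1,\dots,D$, its *key* $\eta_v\in\{-1,1\}$ is the sum of the signs of its children. A child of a hub is *pivotal* if its sign equals the key of the hub, or equivalently if the signs of its siblings sum to zero. Each hub has exactly $401$ pivotal children.

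Attach two predictors $(v,+)$ and $(v,-)$ to each node in layers $1,\dots,D$. Add extra predictors to reach a total of $p$. For $b\in\mathbb R^p$, let
$$s_v(b)=\frac{b_{v,+}+b_{v,-}}{\sqrt2},\qquad t_v(b)=\frac{b_{v,+}-b_{v,-}}{\sqrt2}.$$
Let $\Gamma$ be the parent-by-child adjacency matrix of these nodes, and put $B=\kappa^{1/8}\geqslant r+1$. Define the $p\times p$ design by
$$Xb=\big(s(b),\ t(b)-B\Gamma s(b),\ b_{\mathrm{extra}}\big).$$
Zero rows may be appended to obtain any $n\geqslant p$. The row and column sums of $\Gamma$ are at most $r$, so $\|X\|$ and $\|X^{-1}\|$ are at most $1+Br\leqslant B^2$. Hence the condition number is at most $\kappa$, and $\mathrm{se}_j\leqslant B^2$.

For $v$ in layer $i$, set
$$a_v=\sqrt{m/p}\,B^{D-i},\qquad\beta_{v,\pm}=a_v(\zeta_v\pm\eta_v)/\sqrt2,$$
and let the extra coefficients be zero. Exactly one predictor at each node is null.

We have $s_v(\beta)=a_v\zeta_v$ and $t_v(\beta)=a_v\eta_v$. The second block of $X\beta$ therefore vanishes outside layer $D$, and its squared norm is at most $m$. Let $\mathrm P^0$ be the joint law of $(\zeta,Y)$ when this block is removed, so that $Y=(s(\beta),0,0)+\varepsilon$. By the Cauchy-Schwarz inequality, every event $E$ satisfies
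$$\mathrm P(E)\leqslant\{e^m\mathrm P^0(E)\}^{1/2}.\tag{3.1}$$
Under $\mathrm P^0$,
$$W_{v,\pm}=a_v\zeta_v/\sqrt2+(X^{\mathrm T}\varepsilon)_{v,\pm},\tag{3.2}$$
and the extra coordinates of $W$ depend only on $\varepsilon$.

### 3.2 False discoveries of stable selectors

In this subsection we work under $\mathrm P^0$, and $S=S(W)$ is a stable selector. A set of predictors *touches* a node if it contains one of the node's predictors. It *avoids* a set of nodes if it touches none of them. The next lemma adapts the idea of withholding data that a stable compression scheme does not use [5].

**Lemma 3.1.** *Let $R$ be a random set of nodes, with $(R,\zeta)$ independent of $\varepsilon$. Let $\mathcal F$ be generated by $\varepsilon$, $R$ and the signs outside $R$. Suppose that each set $S_0$ of predictors touches an $\mathcal F$-measurable collection of $N(S_0)$ nodes whose keys are independent and uniform given $\mathcal F$. Then*
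$$\mathcal E=3^{-V(S)}\,\mathrm E^0\big[(3/2)^{N(S)}\mathbf 1\{S\text{ avoids }R\}\,\big|\,\zeta,\varepsilon\big]$$
*has mean at most one.*

*Proof.* Let $A$ be the set of predictors not attached to $R$. By (3.2), the set $S_0=S_A(W_A)$ is $\mathcal F$-measurable. By (2.1), $S=S_0$ whenever $S$ avoids $R$.

Choose one predictor of $S_0$ at each of the $N(S_0)$ nodes. These nodes lie outside $R$, so their signs are known given $\mathcal F$. The chosen predictors are therefore null independently, each with probability one half. Thus $\mathrm E^0[3^{-V(S_0)}\mid\mathcal F]\leqslant(2/3)^{N(S_0)}$, and the result follows. □

We apply the lemma to two graphs. The first is the forest in which every node of layers $1,\dots,D$ is a hub. It uses at most $2dr^D$ predictors.

**Lemma 3.2.** *For the forest and every $z>0$,*
$$\mathrm P^0\{|S|\geqslant z,\ \mathrm{FDP}(S)\leqslant1/4\}\leqslant e^{-z/100}.$$

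*Proof.* Independently for each hub, with probability $0.99$, place one uniformly chosen pivotal child in $R$. Given $\mathcal F$, both signs of that child have the same prior probability and the same probability of producing this choice. Hence the keys of the hubs that made a choice are independent and uniform. Let $N(S_0)$ count those that $S_0$ touches.

Let $x$ be the number of nodes touched by $S$, and let $n_v$ be the number of touched pivotal children of $v$. Put $\Lambda_v=0.01+0.99\cdot\frac32=1.495$ if $v$ is touched, and $\Lambda_v=1$ otherwise. By the weighted arithmetic-geometric mean inequality,
$$3^{V(S)}\mathcal E=\prod_v\Big\{\Big(1-\frac{n_v}{401}\Big)\Lambda_v+\frac{n_v}{401}\cdot0.01\Big\}\geqslant\prod_v\Lambda_v\,150^{-n_v/401}\geqslant e^{0.38x}.$$
The last step uses $\sum_vn_v\leqslant x$. Each node carries one non-null predictor, so $x\geqslant|S|-V(S)$. Hence $\log\mathcal E\geqslant0.38|S|-1.48V(S)$, which is at least $|S|/100$ when $\mathrm{FDP}(S)\leqslant1/4$. Markov's inequality completes the proof. □

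To obtain the factor $1/\alpha$ in the exponent, we need a graph whose width grows more slowly. Marcus et al. [15] constructed, by successive 2-lifts of $K_{r,r}$, simple $r$-regular bipartite graphs with $M=r2^i$ vertices on each side for every $i\geqslant0$. Their biadjacency matrices have second singular value at most $2\sqrt{r-1}$. Consequently, the number of edges between $x$ left vertices and $y$ right vertices is at most
$$rxy/M+2\sqrt{rxy}.\tag{3.3}$$

Let $d$ have the form $r2^i$, and let $h$ and $K$ be positive integers. Put $L=hK$ and $D=2L$. Take node sets $H_1,\dots,H_{L+1}$ of sizes $d_l=d\,2^{\lfloor(l-1)/h\rfloor}$. Join $H_l$ to $H_{l+1}$ by the graph above with $M=d_{l+1}$, keeping only $d_l$ of its left vertices. Then subdivide every edge by a link. The nodes of $H_1,\dots,H_L$ become hubs. This *expander graph* uses at most $2(r+1)hd2^K$ predictors.

**Lemma 3.3.** *Let $\rho=1/(2r)$, $\gamma_0=\rho/\{256(r+1)\}$ and $\gamma=\gamma_0/h$. For the expander graph and every $z>0$,*
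$$\mathrm P^0\{|S|\geqslant z,\ \mathrm{FDP}(S)\leqslant\gamma\}\leqslant(L+1)e^{-2\gamma z}.$$

*Proof.* For each $k=0,\dots,L$, generate $R$ independently of $(\zeta,\varepsilon)$ by the following independent choices:

- include each node of $H_l$, for $l>k$, with probability $13\rho$;
- for each $u\in H_{l+1}$, for $k<l\leqslant L$, include all the links with child $u$ together, with probability $\rho$.

Let $N_1(S_0)$ count the nodes of $R$ that are children of links touched by $S_0$, and choose one such link for each. Let $N_2(S_0)$ count the touched hubs that have exactly one child in $R$, with the signs of the other children summing to zero. Given $\mathcal F$, the keys of these links and hubs are uniform, and they belong to distinct independent groups of signs. Lemma 3.1 with $N=N_1+N_2$ therefore gives a variable $\mathcal E_k$ of mean at most one.

Now fix $(\zeta,\varepsilon)$. Let $x_l$ be the number of nodes of $H_l$ touched by $S$, so that $x_{L+1}=0$. Let $Q_l\subseteq H_{l+1}$ be the set of children of touched links, and put $y_l=|Q_l|$ and $y_0=0$. Let $k$ be the largest $l$ with $y_l>d_{l+1}/8$, or zero if there is none. Write
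$$x=\sum_{l>k}x_l,\qquad y=\sum_{l>k}y_l,\qquad U=x+y+y_k.$$
We bound $\mathcal E_k$ from below.

The probability that $S$ avoids $R$ is
$$(1-13\rho)^x(1-\rho)^y\geqslant e^{-26\rho x-2\rho y}.$$
Given this event, the choices that involve no touched node remain independent, with their original probabilities. At least $y_k+y-x$ nodes of $\bigcup_{l\geqslant k\vee1}Q_l$ are untouched. The conditional mean of $N_1(S)$ is therefore at least $13\rho(y_k+y-x)$.

For $l>k$, (3.3) shows that the number of links from touched nodes of $H_l$ into $Q_l$ is at most
$$rx_l/8+2\sqrt{rx_ly_l}\leqslant rx_l/4+8y_l.$$
These hubs have at least $rx_l/2$ pivotal children. At least $rx_l/4-8y_l$ of those children thus lead outside $Q_l$. Each is the only child of its hub in $R$ with conditional probability at least $\rho(1-\rho)^{r-1}\geqslant\rho/2$, because the bipartite graph is simple. The conditional mean of $N_2(S)$ is therefore at least $\rho(rx/8-4y)$.

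Jensen's inequality and $\log(3/2)>1/3$ now give
$$\log\mathcal E_k+V(S)\log3\geqslant\rho\Big\{\frac{13}3y_k+y+\Big(\frac r{24}-\frac{91}3\Big)x\Big\}\geqslant\rho U.\tag{3.4}$$

It remains to compare $U$ with $|S|$. The hubs in $H_l$ with $l>k$, together with their children, carry at most $2x+2ry$ selected predictors. If $k\geqslant1$, those with $l\leqslant k$ carry at most
$$2(r+1)\sum_{l\leqslant k}d_l\leqslant4(r+1)hd_k\leqslant32(r+1)hy_k.$$
The extra predictors are null. Hence $\mathrm{FDP}(S)\leqslant\gamma$ implies $|S|\leqslant64(r+1)hU$ and $V(S)\leqslant\rho U/4$. By (3.4),
$$\log\mathcal E_k\geqslant\rho U/2\geqslant2\gamma|S|.$$
Applying Markov's inequality to $\sum_{k=0}^L\mathcal E_k$ completes the proof. □

### 3.3 Proof of Theorem 3.1

The upper bound follows from Theorem 2.1. Indeed, $\varrho\leqslant9(p/m)^2$, $\theta\leqslant2\kappa$ and $q\leqslant C\log\kappa/\alpha$, so each factor under the root in (2.2) is at most $(p/m)^{C\log\kappa/\alpha}$. Also $t\leqslant C\sqrt{\log p}$ when $p\geqslant C_\alpha$.

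For the first lower bound, take $G=I_p$. At $\beta=0$, a selector of level $\alpha$ is nonempty with probability at most $\alpha$. Now give one uniformly chosen coefficient the value $\frac12\sqrt{\log p}$. The resulting mixture has $\chi^2$ divergence $(p^{1/4}-1)/p$ from the law at $\beta=0$. For large $p$, the chosen coefficient is therefore selected with average probability below one half.

For the second lower bound, we may assume that $m\geqslant\sqrt p$. Indeed, $\mu_m$ is nonincreasing in $m$, and raising $m$ to $\lceil\sqrt p\rceil$ reduces $\log(p/m)$ by a factor of at most three. In particular, $p\leqslant e^m$.

Put $h=\lfloor0.4\gamma_0/\alpha\rfloor$, and choose the graph as follows:

- if $h=0$, use the forest, with $\gamma=1/4$ and $D=\lfloor\frac12\log_r(p/m)\rfloor$;
- if $h\geqslant1$, use the expander graph, with $\gamma=\gamma_0/h$ and $K=\lfloor\frac12\log_2(p/m)\rfloor$.

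Let $d$ be the smallest number of the form $r2^i$ with $d\geqslant2500m/\gamma$. In both cases $\alpha/\gamma\leqslant0.4$ and $d\leqslant2000m/\alpha$. When $p/m$ exceeds a constant depending only on $\alpha$, the graph uses at most $p$ predictors, and
$$D-3\geqslant c_1\alpha^{-1}\log(p/m)\tag{3.5}$$
for an absolute constant $c_1>0$.

Consider any $m$-bit tuned selector $\hat{\mathcal A}$ of level $\alpha$. Let $E$ be the event that some member $S$ of its list has $|S|\geqslant d/20$ and $\mathrm{FDP}(S)\leqslant\gamma$. By Lemma 3.2 or Lemma 3.3,
$$\mathrm P^0(E)\leqslant2^mp\,e^{-\gamma d/500}\leqslant e^{-3m}.$$
Thus $\mathrm P(E)\leqslant e^{-m}$ by (3.1). Whatever the tuning rule,
$$\mathrm P(|\hat{\mathcal A}|\geqslant d/20)\leqslant\mathrm P\{\mathrm{FDP}(\hat{\mathcal A})>\gamma\}+\mathrm P(E)\leqslant0.4+e^{-m}.$$

The first layer has $d$ non-null predictors. The expected fraction of them that is selected is at most $0.45+e^{-m}<1/2$. Hence, for some $\beta$, one such predictor $j$ is selected with probability below one half. By (3.5), it satisfies
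$$\frac{|\beta_j|}{\mathrm{se}_j}\geqslant\sqrt{m/p}\,B^{D-3}\geqslant\Big(\frac pm\Big)^{c_1\log\kappa/(8\alpha)-1/2}.$$
For a sufficiently large absolute constant $\kappa_0$, the exponent is at least $c_1\log\kappa/(16\alpha)$. □

**Remark 3.1.** Fix $\alpha\leqslant0.1$ and $\kappa\geqslant\kappa_0$, and let $p\to\infty$. By Theorem 3.1, worst-case resolution $O(\sqrt{\log p})$ requires $m\geqslant p/(\log p)^{C\alpha/\log\kappa}$, and it is attained when $m\geqslant p/(\log p)^{c\alpha/\log\kappa}$. The tuning must therefore carry almost as many bits as it takes to name an arbitrary subset of the predictors. For orthonormal designs, $\lceil\log_2p\rceil$ bits suffice.

## 4 Conclusion

This paper has shown that choosing a tuning parameter from a grid of moderate size cannot extend the connection between penalized least squares and multiple testing to general designs. The obstruction is present for independent Gaussian predictors. In the worst case, its exponent is of order $\log\kappa/\alpha$, and a penalty on the model size with a small data-dependent correction attains this order. The estimator of [18] escapes the bounds because it changes the loss. The adaptive LASSO with exact least squares weights is also outside their scope, since its penalty takes $p$ real numbers from the response.

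There are several limitations. The lower bounds use coefficient vectors with many small nonzero entries, so they do not apply when FDR control is required only for very sparse or well-separated signals. The procedure of Section 2.2 needs a known variance and a best subset search. The constants in Theorem 3.1 have not been optimized, and $\kappa_0$ is very large. It remains open to find the worst-case exponent for $\kappa$ close to one, and to decide whether the lower bound of Theorem 2.2 is sharp when $n$ is proportional to $p$.
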